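\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmin}{n_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Sharp Comparison of Incomplete and Complete U-Statistics\\ for ROC Optimization over Arbitrary Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
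\maketitle

\begin{abstract}
ROC-optimizing classifiers such as the ROC--SVM can be scaled up by replacing the average over all $n_+n_-$ positive--negative pairs with an average over $B$ uniformly sampled pairs. Existing uniform guarantees for this step rest on complexity assumptions about the class of scoring functions. We show that no such assumption is needed when the pairwise loss is bounded and monotone. Let $n=n_++n_-$, and suppose that the complete statistic has expected uniform error at most $\eps$, where $\min(n_+,n_-)^{-1/2}\le\eps\le1$. Then, for every class and every distribution, sampling adds an expected uniform error of order at most
\[
\min\Bigl\{1,\ (\eps n/B)^{1/2}+(\eps n_+n_-/B^2)^{1/3}\Bigr\}.
\]
Once $n$ exceeds a universal constant, this order is attained by some AUC problem for every choice of $n_+,n_-,B$ and $\eps$. Thus $B=n$ always preserves uniform consistency, but it can slow a rate of $n^{-1/2}$ to $n^{-1/6}$. Order $n/\eps$ pairs always preserve the accuracy $\eps$, and in the worst case this many are necessary however they are selected. Examples with the linear ROC--SVM and with monotone scores of two predictors show that a linear number of pairs can be too few for standard methods.
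\end{abstract}

\section{Introduction}
In binary classification with a rare class, a scoring function $f$ is usually judged by how well it ranks the two classes. Let $\bX^+\sim P_+$ and $\bX^-\sim P_-$ be independent predictors from the positive and negative populations. The standard criterion is the area under the receiver operating characteristic (ROC) curve,
\[
\mathrm{AUC}(f)=\mathbb{P}\{f(\bX^+)>f(\bX^-)\}.
\]
Its empirical version compares each of the $n_+$ positive observations with each of the $n_-$ negative ones, and is therefore a U-statistic \citep{clv}. The same is true of its convex surrogates, including the pairwise hinge loss minimized by the ROC--SVM \citep{rak}.

For the zero--one and hinge losses, the sum over all pairs can be evaluated by sorting \citep{joachims}. A device that applies to every loss is to average over only $B$ random pairs, which gives an incomplete U-statistic \citep{blom,janson}. \citet{bae} combine this device with a Nystr\"om approximation to obtain a scalable ROC--SVM, and they take $B$ equal to the sample size $n=n_++n_-$. Their choice rests on \citet{ccb}, who bound the uniform sampling error by $O(\sqrt{V\log n/B})$ when the pairwise losses form a VC-major class of dimension $V$. \citet{davy} reach a similar conclusion for survey designs under a covering-number condition. Related results treat linear scores with the squared loss \citep{gultekin}, Gaussian approximation for large finite families of statistics \citep{chenkato}, and concentration over general sampling graphs \citep{ke}.

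The case for a linear budget is thus made by bounding the complete and incomplete statistics through one complexity measure of the pairwise losses, and observing that the two bounds match. However, the complete statistic can be much more accurate than such a bound suggests, because each observation is averaged against the whole opposite class. The question for a user of the approximation is different: if training on all pairs works for the problem at hand, how much can sampling lose? To our knowledge, no general answer has been given. \citet{ccb} themselves note that the Rademacher average governing the sampled statistic is not tied to the one they use for the complete statistic.

In this article, we answer this question up to universal constants for bounded monotone losses. Suppose that the complete statistic has expected uniform error at most $\eps\ge\min(n_+,n_-)^{-1/2}$. We prove that uniform sampling of pairs adds an expected uniform error of at most a constant times
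\begin{align}\label{eq:Phi}
\Phi(\eps)=\Bigl(\frac{\eps n}{B}\Bigr)^{1/2}+\Bigl(\frac{\eps n_+n_-}{B^2}\Bigr)^{1/3}.
\end{align}
The result makes no VC, entropy, smoothness or noise assumption, allows any class imbalance, and has no logarithmic factors. We also prove a matching worst-case lower bound. Consequently, any uniform error bound for the complete statistic, by whatever method it was obtained, transfers to the incomplete one.

Section~\ref{sec:setup} defines monotone losses and the errors to be compared. Section~\ref{sec:main} states the bound, its sharpness, and its consequences for the choice of $B$. Section~\ref{sec:app} considers the ROC--SVM and monotone scoring functions, and Section~\ref{sec:conc} closes with a discussion. The proofs are collected in the Appendix.

\section{Monotone Losses and Incomplete U-statistics}\label{sec:setup}

\subsection{Complete and Incomplete U-statistics}
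We regard $n_+,n_-\ge1$ as fixed and write $\nmin=\min(n_+,n_-)$. The observations are independent, with $\bx_i\sim P_+$ for $i\in I_+$ and $\bx_j\sim P_-$ for $j\in I_-$. Let $\cF$ be any class of real-valued scoring functions on any sample space. Suprema over $\cF$ are assumed measurable. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

\begin{definition}{\bf (Monotone loss)}
A monotone loss is a function $\ell:\mathbb{R}^2\to[0,1]$ that is nonincreasing in its first argument and nondecreasing in its second. We write $H_f(\bx,\bx')=\ell\{f(\bx),f(\bx')\}$ and $U(f)=\E H_f(\bX^+,\bX^-)$.
\end{definition}

The zero--one loss $\ell(u,v)=\one\{u\le v\}$ gives $U(f)=1-\mathrm{AUC}(f)$. The ramp and sigmoid losses are also monotone. When the scores are uniformly bounded, the hinge loss $[1-(u-v)]_+$ and the squared hinge, logistic and exponential losses are covered after rescaling.

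\begin{definition}{\bf (Complete and incomplete U-statistics)}
Let $\cD_B$ consist of $B$ pairs drawn uniformly with replacement from $I_+\times I_-$, independently of the data. Set
\[
U_n(f)=\frac1{n_+n_-}\sum_{i\in I_+}\sum_{j\in I_-}H_f(\bx_i,\bx_j),\qquad
\tilde U_B(f)=\frac1B\sum_{(i,j)\in\cD_B}H_f(\bx_i,\bx_j).
\]
The statistical error and the sampling error are, respectively,
\[
\Delta_n=\E\sup_{f\in\cF}|U_n(f)-U(f)|,\qquad S_B=\sup_{f\in\cF}|\tilde U_B(f)-U_n(f)|.
\]
\end{definition}

\subsection{Row and Column Means}
Arrange the values $H_f(\bx_i,\bx_j)$ in an $n_+\times n_-$ matrix, with row means $a_i(f)$ and column means $b_j(f)$. Under the zero--one loss, these are the fractions of the opposite class against which each observation is misranked. With independent uniform signs $\sigma_i$, define
\[
R_+=\E_\sigma\sup_{f\in\cF}\Bigl|\frac1{n_+}\sum_{i\in I_+}\sigma_ia_i(f)\Bigr|,\qquad
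R_-=\E_\sigma\sup_{f\in\cF}\Bigl|\frac1{n_-}\sum_{j\in I_-}\sigma_jb_j(f)\Bigr|.
\]
A small $\Delta_n$ forces $R_+$ and $R_-$ to be small on average. This restricts only the $n$ means, whereas $S_B$ depends on all $n_+n_-$ entries. Monotonicity connects the two: any two rows of the matrix are comparable entrywise, and so are any two columns.

\section{Comparing the Incomplete and Complete Statistics}\label{sec:main}

\subsection{Approximation Error Bound}
Our main result bounds the sampling error in terms of the statistical error alone, through the function $\Phi$ in \eqref{eq:Phi}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following hold for every monotone loss, every $\cF$, $P_+$ and $P_-$, and all $n_+,n_-,B\ge1$.
\begin{itemize}
\item[(a)] If $\eps\ge\max(\Delta_n,\nmin^{-1/2})$, then $\E S_B\le C\,\Phi(\eps)$.
\item[(b)] For every fixed data set and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\cD_B$,
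\[
S_B\le C\,\Phi\bigl(R_++R_-+\nmin^{-1/2}\bigr)+\sqrt{\frac{\log(1/\delta)}{2B}}.
\]
\end{itemize}
\end{theorem}

The floor $\nmin^{-1/2}$ is the usual error of $U_n(f)$ for a single $f$. The proof first uses Sudakov's minoration for random signs to cover the vectors of row and column means. Sorting converts these covers into covers of the loss matrices, which permits chaining. Chaining alone does not suffice when $B<n/\eps$, because the remaining reorderings of rows and columns are too numerous. We control them by a moment calculation on submatrices whose sides are at most of order $B\Phi(\eps)$. This step produces the cube root in \eqref{eq:Phi}.

Monotonicity cannot be dropped. Let $P_+$ and $P_-$ be atomless, and take as pairwise losses the indicators of all sets of at most $B$ pairs. Then $U\equiv0$ and $\Delta_n\le B/(n_+n_-)$, while the supremum of $\tilde U_B$ is one.

Random pairs also cannot be replaced by all pairs within fixed mini-batches. Let $n_+=n_-=m$, split each class into $K$ equal batches, and take as losses the indicators of $A\times A'$, where $A$ and $A'$ have at most $m/K$ points each. These are zero--one ranking losses (see \eqref{eq:rect}), with $U\equiv0$ and $\Delta_n\le K^{-2}$. Yet the within-batch average reaches $1/K$. For $K=m^{1/4}$, the error rises from $m^{-1/2}$ to $m^{-1/4}$ although $m^{7/4}$ pairs are used.

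\subsection{Sharpness of the Bound}
Theorem~\ref{thm:upper}(a) is optimal in all four of its parameters.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $n_0$ with the following property. For all $n_+,n_-,B\ge1$ with $n\ge n_0$, and all $\eps\in[\nmin^{-1/2},1]$, there exist $P_+$, $P_-$ and $\cF$ such that, under the zero--one loss,
\[
\Delta_n\le\eps\qquad\text{and}\qquad\E S_B\ge c\min\{1,\Phi(\eps)\}.
\]
\end{theorem}

Since $U_n$ is the conditional mean of $\tilde U_B$ given the data, Jensen's inequality gives $\E S_B\le2\,\E\sup_f|\tilde U_B(f)-U(f)|$. The lower bound therefore also applies to the error of $\tilde U_B$ as an estimator of the population risk. The next result limits what a better selection or weighting of the pairs can achieve.

\begin{proposition}\label{prop:design}
For all $n_+,n_-,B\ge1$ and $\eps\in[\nmin^{-1/2},1]$, there exist $P_+$, $P_-$ and a finite class $\cF$, on which the zero--one and hinge losses coincide, such that $\Delta_n\le2\eps$ and the following holds. For every set of $B$ positive--negative pairs, there are $f,g\in\cF$ with equal losses on all these pairs and
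\[
|U(f)-U(g)|\ge c\min\{1,(\eps^2n/B)^{1/3}\}.
\]
\end{proposition}

\subsection{Choice of the Number of Pairs}
Substituting $n_+n_-\le n^2$ into Theorem~\ref{thm:upper}(a) gives two thresholds.

\begin{corollary}\label{cor:budget}
Consider a monotone loss, and let $\max(\Delta_n,\nmin^{-1/2})\le\eps\le1$.
\begin{itemize}
\item[(a)] If $B\ge n$, then $\E\sup_f|\tilde U_B(f)-U(f)|\le C\eps^{1/3}$.
\item[(b)] If $B\ge Ln/\eps$ with $L\ge1$, then $\E\sup_f|\tilde U_B(f)-U(f)|\le\Delta_n+C\eps/\sqrt L$.
\end{itemize}
\end{corollary}

By (a), the choice $B=n$ preserves uniform consistency whenever $\Delta_n\to0$ and $\nmin\to\infty$. By Theorem~\ref{thm:lower}, no budget $B=o(n)$ does so for every sequence of problems, even if the minority class is much smaller than $n$. The cube root in (a) is attained for balanced classes, so a rate of $n^{-1/2}$ can become $n^{-1/6}$.

By (b), $n/\eps$ pairs retain an accuracy of order $\eps$, and this number never exceeds $n\sqrt{\nmin}$. Proposition~\ref{prop:design} shows that order $n/\eps$ is necessary in the worst case as $\eps\to0$. This holds for any rule that estimates each $U(f)$ from the losses of $f$ on a common set of pairs, even if the pairs are chosen with knowledge of the data and of the distributions.

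\section{Application}\label{sec:app}

\subsection{ROC--SVM}
Let $\tilde f$ minimize $\tilde U_B+J$ over a possibly data-dependent subclass $\cF'\subseteq\cF$, where $J$ is any penalty. Then $\tilde f$ minimizes $U_n+J$ over $\cF'$ to within $2S_B$, and Theorem~\ref{thm:upper}(a) gives
\begin{align}\label{eq:erm}
\E\Bigl[U(\tilde f)+J(\tilde f)-\inf_{f\in\cF'}\{U(f)+J(f)\}\Bigr]\le2\Delta_n+C\,\Phi(\eps).
\end{align}
For the method of \citet{bae} with a bounded kernel, take $\cF$ to be the RKHS ball $\{\|f\|^2\le2/\lambda\}$, which contains the solution. Take $\cF'$ to be its intersection with the span of the landmarks, and divide the objective by the maximal loss on $\cF$. The bound \eqref{eq:erm} then accounts for the pair sampling under any choice of landmarks. It does not address how well $\cF'$ approximates $\cF$.

The harm done by too few pairs is also visible in the AUC of the fitted classifier. The incomplete linear ROC--SVM solves
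\begin{align}\label{eq:svm}
\min_{\bbeta}\ \frac1B\sum_{(i,j)\in\cD_B}[1-\bbeta^T(\bx_i-\bx_j)]_++\frac\lambda2\bbeta^T\bbeta,
\end{align}
and the full version averages over all pairs.

\begin{proposition}\label{prop:svm}
Let $n_+=n_-$ and $n\le B\le n^{3/2}$. There are distributions $P_+,P_-$ in dimension at most $n$, depending on $n$ and $B$, for which the following hold with probability tending to one as $n\to\infty$. The full linear ROC--SVM has population AUC equal to one for all sufficiently small $\lambda>0$. The solution of \eqref{eq:svm} has population AUC at most $1-cn/(B\log n)$ for every $\lambda>0$.
\end{proposition}

With $B=n$, the loss in AUC is at least $c/\log n$, and no tuning of $\lambda$ removes it.

\subsection{Monotone Scoring Functions}
The examples so far vary with the sample size. A polynomial loss also occurs for one fixed distribution and one fixed class, the natural class for combining two markers that each increase risk.

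\begin{proposition}\label{prop:mono}
Let $n_+=n_-$, let $P_+=P_-$ be uniform on $[0,1]^2$, and let $\cF$ consist of the continuous functions that are strictly increasing in each coordinate. Under the zero--one loss, for all sufficiently large $n$ and all $B\le n^{3/2}$,
\[
\Delta_n\le Cn^{-1/2}(\log n)^{3/4},\qquad\E\sup_{f\in\cF}|\tilde U_B(f)-U(f)|\ge cB^{-1/3}.
\]
\end{proposition}

Here $B=n$ gives a rate no better than $n^{-1/3}$, and the budget in Corollary~\ref{cor:budget}(b) is necessary up to logarithmic factors.

\section{Concluding Remarks}\label{sec:conc}
We determined, up to universal constants, the worst-case uniform cost of sampling pairs under a bounded monotone loss, in terms of the accuracy $\eps\ge\nmin^{-1/2}$ of the complete statistic. Order $n$ pairs preserve consistency, and order $n/\eps$ pairs preserve the accuracy itself. Particular classes, including those of \citet{ccb}, can require fewer.

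Two questions remain. Our results concern uniform errors, so they do not cover the faster excess-risk rates available under low-noise conditions. They are also restricted to two populations. The proof suggests that for multi-sample criteria, such as the volume under the ROC surface, each subset of the populations contributes its own term to \eqref{eq:Phi}, but we have not established this.

\section*{Appendix}

\subsection*{A.1 Notation and auxiliary results}
For a matrix $M$, let $\|M\|$ be the mean of the absolute values of its entries. A \emph{bracket of size $s$} is a set $\{M:\underline M\le M\le\overline M\}$, with entrywise inequalities and $\|\overline M-\underline M\|\le s$. For a vector $v$, let $|v|_{(p)}$ be the sum of its $p$ largest absolute coordinates. Given independent uniform positions $e_1,\dots,e_B$ of an $m\times N$ matrix, put
\[
Z(M)=\frac1B\sum_{l=1}^BM(e_l)-\frac1{mN}\sum_{i,j}M_{ij}.
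\]
We use four known facts.
\begin{itemize}
\item[(F1)] \emph{Sudakov minoration for random signs} \citep[Theorem 4.15]{lt}. Let $T\subset\mathbb{R}^m$ satisfy $\E\sup_{t\in T}|\sum_i\sigma_it_i|\le r$. For every $k\ge1$, the set $T$ is covered by at most $e^k$ translates of $Cr(\mathbb{B}_1+k^{-1/2}\mathbb{B}_2)$, where $\mathbb{B}_1$ and $\mathbb{B}_2$ are the unit $\ell_1$ and $\ell_2$ balls.
\item[(F2)] \emph{Bernstein's maximal inequality.} For a family of at most $e^k$ matrices, $k\ge1$, with entries in $[-1,1]$ and $\|M\|\le\tau$, we have $\E\max|Z(M)|\le C(\sqrt{\tau k/B}+k/B)$.
\item[(F3)] \emph{Maximal inequality with bracketing} \citep[Lemma 3.4.2]{vw}. Consider a family of matrices with entries in $[-1,1]$ and mean square less than $\rho^2$. Let $N_{[\,]}(u)$ be its bracketing number in the root-mean-square norm, and let $\mathcal J=\int_0^\rho\{1+\log N_{[\,]}(u)\}^{1/2}du$. Then $\E\sup|Z(M)|\le C\{\mathcal J/\sqrt B+\mathcal J^2/(\rho^2B)\}$.
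\item[(F4)] \emph{Desymmetrization} \citep[Lemma 2.3.6]{vw}. For independent centered processes $\xi_i$, we have $\E\sup_f|\sum_i\sigma_i\xi_i(f)|\le2\,\E\sup_f|\sum_i\xi_i(f)|$.
\end{itemize}

Call a matrix with entries in $[0,1]$ \emph{sorted} if it is nondecreasing along each row and each column. Call it \emph{monotone} if some ordering of its rows and columns sorts it. For each monotone $M$ we fix one such ordering and denote the resulting sorted matrix by $M^\uparrow$. Submatrices of a monotone matrix are monotone. Because its rows are comparable, the mean absolute difference of two rows equals the absolute difference of their means. The same holds for columns.

Such matrices are familiar from models for paired comparisons \citep{shah}. The next lemma adapts to submatrices the argument of sorting by row sums used in that literature \citep{cm}; see also \citet{dg}.

\begin{lemma}\label{lem:sort}
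Let $M$ and $M'$ be monotone $m\times N$ matrices with row means $a,a'$ and column means $b,b'$. Let $M^*$ be the row and column permutation of $M$ that becomes $M^\uparrow$ under the ordering of $M'$. For any set $I$ of $p$ rows and any set $J$ of $q$ columns,
\[
\sum_{i\in I}\sum_{j\in J}|M_{ij}-M^*_{ij}|\le2N|a-a'|_{(p)}+2m|b-b'|_{(q)}.
\]
\end{lemma}

\begin{proof}
Write $M^*_{ij}=M_{\pi(i)\pi'(j)}$, so that
\[
|M_{ij}-M^*_{ij}|\le|M_{ij}-M_{\pi(i)j}|+|M_{\pi(i)j}-M_{\pi(i)\pi'(j)}|.
\]
Sum the first term over $i\in I$ and all $j$, and the second over all $i$ and $j\in J$. By comparability, the total is at most $N|a-a\circ\pi|_{(p)}+m|b-b\circ\pi'|_{(q)}$.

The vector $a\circ\pi$ is obtained from $a$ by successively undoing inversions relative to the ordering of $a'$. Each swap replaces two coordinates of the difference from $a'$ by two numbers that lie between them and have the same sum. The new difference is thus a convex combination of the old one and a permutation of it, so $|\cdot|_{(p)}$ does not increase. Hence $|a\circ\pi-a'|_{(p)}\le|a-a'|_{(p)}$, which gives $|a-a\circ\pi|_{(p)}\le2|a-a'|_{(p)}$. Columns are treated in the same way.
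\end{proof}

Part (i) of the following lemma is a standard bound for monotone functions; see \citet{gw}. In part (ii), the cost per row and column is constant when $r$ and $s$ are comparable.

\begin{lemma}\label{lem:bracket}
Let $s>0$ and $p,q\ge1$.
\begin{itemize}
\item[(i)] The sorted $p\times q$ matrices are covered by at most $\exp(C/s^2)$ brackets of size $s$.
\item[(ii)] Let $M^\circ$ be a fixed $p\times q$ matrix and $r\ge s$. The monotone matrices with $\|M-M^\circ\|\le r$ are covered by at most $\exp\{C(p+q)\log(2r/s)+C/s^2\}$ brackets of size $s$. For those with entries in $\{0,1\}$, the term $C/s^2$ can be omitted.
\end{itemize}
The endpoints of all these brackets have entries in $[0,1]$.
\end{lemma}

\begin{proof}
For $s\ge1$ one bracket suffices, so let $s<1$ and $K=\lceil6/s\rceil$. A sorted zero--one array with $p'$ rows and $q'$ columns is determined by a lattice path, so there are at most $2^{p'+q'}$ of them. A sorted array with values in $\{0,1/K,\dots,1\}$ is determined by $K$ such level sets. If it has at most $K+1$ rows and columns, there are therefore at most $\exp(CK^2)$ possibilities.

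(i) Regard the matrix as a coordinatewise nondecreasing function on $[0,1]^2$ that is constant on $pq$ equal rectangles. On each square of the regular $K\times K$ grid, bound it by its values at the lowest and highest corners, rounded outward to multiples of $1/K$. Before rounding, the gaps telescope along each of the $2K-1$ diagonals. The integrated gap is therefore at most $2/K+2/K\le s$. There are at most $\exp(CK^2)$ pairs of bounds, and averaging them over the $pq$ rectangles gives the brackets.

(ii) Give a row with mean $a_i$ the label $\lfloor Ka_i\rfloor$, and replace it by the largest row with the same label. The resulting matrix $M^1\ge M$ is monotone, and $\|M^1-M\|\le1/K$. Apply the same operation to the columns of $M^1$, using the column means of $M^1$. Finally, round the entries up to multiples of $1/K$. This gives $\overline M\ge M$ with $\|\overline M-M\|\le3/K$. An entry of $\overline M$ depends only on its row and column labels, and is nondecreasing in both.

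We count the possible $\overline M$. The row labels differ from those of $M^\circ$ by an integer vector of $\ell_1$ norm at most $p(Kr+1)$. For the column labels the bound is $q(Kr+2)$. At most $\{2e(L+1)\}^p$ vectors in $\mathbb{Z}^p$ have $\ell_1$ norm at most $pL$. Since $Kr\le7r/s$, there are at most $\exp\{C(p+q)\log(2r/s)\}$ labelings. Given the labels, the values can be chosen in at most $\exp(CK^2)$ ways, and in at most $2^{p+q}$ ways if $M$ is zero--one. Construct $\underline M\le M$ symmetrically. Then $\|\overline M-\underline M\|\le6/K\le s$, and the number of brackets is at most the square of the above count.
\end{proof}

\subsection*{A.2 Proof of Theorem~\ref{thm:upper}}
Fix the data, and let $\cA$ be the family of loss matrices $(H_f(\bx_i,\bx_j))$, $f\in\cF$. Each is monotone. After transposing if necessary, they are $m\times N$ with $m\le N$. In Steps 1--4, let $\eps$ be any number with $\eps\ge\max(R_+,R_-,m^{-1/2})$, and put
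\[
\phi=(\eps N/B)^{1/2}+(\eps mN/B^2)^{1/3}\le\Phi(\eps).
\]
We prove that
\begin{align}\label{eq:goal}
\E\sup_{M\in\cA}|Z(M)|\le C\phi .
\end{align}

\paragraph{Step 1: partitions.}
Let $k\le4N$ be a power of two, and let $\tau_k=\eps\sqrt{N/k}$. Then $\eps\le2\tau_k$, and $\tau_k^{-2}\le k$ because $\eps^2N\ge1$. Apply (F1) to the row means and to the column means, and apply Lemma~\ref{lem:bracket}(i) with $s=\tau_k$. This partitions $\cA$ into at most $e^{Ck}$ cells with the following properties. The sorted versions of the matrices in a cell lie in one bracket of size $\tau_k$, and any two matrices in a cell satisfy
\[
a-a'\in Cm\eps(\mathbb{B}_1+k^{-1/2}\mathbb{B}_2),\qquad b-b'\in CN\eps(\mathbb{B}_1+k^{-1/2}\mathbb{B}_2).
\]
By the Cauchy--Schwarz inequality,
\[
|a-a'|_{(p)}\le Cm\eps(1+\sqrt{p/k}),\qquad|b-b'|_{(q)}\le CN\eps(1+\sqrt{q/k}).
\]

Choose a representative of each cell. For $M\in\cA$, let $M_k$ be the representative of its cell, and let $M_k^*$ be the matrix of Lemma~\ref{lem:sort} with $M'=M_k$. That lemma gives
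\begin{align}
\|M-M_k^*\|&\le C\tau_k,\label{eq:global}\\
\sum_{i\in I}\sum_{j\in J}|M-M_k^*|_{ij}&\le C\eps mN\qquad\text{whenever }|I|,|J|\le k.\label{eq:local}
\end{align}
Under the ordering of $M_k$, the matrices $M_k^*$ and $M_k$ become $M^\uparrow$ and $M_k^\uparrow$, which share a bracket. Hence there is a matrix $V_k$ with entries in $[0,1]$, depending only on the cell, such that
\begin{align}\label{eq:shape}
|M_k^*-M_k|\le V_k\ \text{ entrywise},\qquad\|V_k\|\le\tau_k.
\end{align}
In particular, $\|M-M_k\|\le C\tau_k$.

\paragraph{Step 2: chaining.}
Let $\gamma_k=\sqrt{\tau_kk/B}+k/B$. The matrix $M_1$ takes at most $e^C$ values, and $\|M_1\|\le1\le\tau_1$. For $k\ge2$, the difference $M_k-M_{k/2}$ takes at most $e^{Ck}$ values and has norm at most $C\tau_k$. By (F2), the expected maximum of $|Z|$ over each of these families is at most $C\gamma_k$. Both terms of $\gamma_k$ grow geometrically along the powers of two, since $\tau_kk=\eps\sqrt{Nk}$. Summing yields
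\begin{align}\label{eq:chain}
\E\sup_{M\in\cA}|Z(M_k)|\le C\gamma_k .
\end{align}

\paragraph{Step 3: the case $B\le N/\eps$.}
Here $\phi B=(\eps NB)^{1/2}+(\eps mNB)^{1/3}$ lies in $[1,2N]$. Let $k$ be the power of two in $[\phi B,2\phi B)$, so that $k\le4N$. We have $\eps\le(\eps N/B)^{1/2}\le\phi$, and therefore
\[
\tau_k^2\le\frac\eps\phi\cdot\frac{\eps N}B\le\phi^2,\qquad\gamma_k\le C\phi .
\]
Moreover, $\phi^3B\ge\eps mN/B\ge\eps^2m\ge1$, so $\phi^{-2}\le k$.

Let $W_M=|M-M_k^*|$ entrywise. By \eqref{eq:global} and \eqref{eq:shape},
\[
|Z(M)|\le|Z(M_k)|+|Z(V_k)|+\frac1B\sum_{l=1}^BW_M(e_l)+C\tau_k .
\]
The first two terms have expected suprema at most $C\phi$, by \eqref{eq:chain} and (F2). It remains to show that
\[
X=\sup_{M\in\cA}\sum_{l=1}^BW_M(e_l)\qquad\text{satisfies}\qquad\E X\le C\phi B .
\]

Put $p=\min(k,m)$ and $q=\min(k,N)\ge k/4$. Fix a set $I$ of $p$ rows and a set $J$ of $q$ columns. By \eqref{eq:local}, the mean of $W_M$ over $I\times J$ is at most
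\begin{align}\label{eq:submean}
\frac{C\eps mN}{pq}\le C\Bigl(\frac{\eps N}k+\frac{\eps mN}{k^2}\Bigr)\le C\phi .
\end{align}
We claim that there are at most $e^{Ck}$ nonnegative matrices on $I\times J$, each with mean at most $C\phi$, such that every $W_M$ is dominated on $I\times J$ by one of them.

To see this, fix a cell. The restrictions to $I\times J$ of the matrices $M_k^*$ from this cell are all sorted by the same ordering. By Lemma~\ref{lem:bracket}(i), they are covered by $\exp(C/\phi^2)\le e^{Ck}$ brackets of size $\phi$. Group the matrices $M$ by their cell and by this bracket. By \eqref{eq:submean}, the restrictions of the matrices $M$ in one group are within distance $C\phi$ of one another. Since $p+q\le2k$, Lemma~\ref{lem:bracket}(ii) covers them by $e^{Ck}$ brackets of size $\phi$. Refine the groups accordingly. Within a refined group, $M$ and $M_k^*$ each vary on $I\times J$ within one bracket of size $\phi$. The entrywise supremum of $W_M$ over the group therefore exceeds any one member by a matrix with mean at most $2\phi$. Together with \eqref{eq:submean}, this proves the claim.

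Every $k$-tuple of positions lies in some such $I\times J$. For a dominating matrix $V$, the sum of $\prod_{l\le k}V(e_l)$ over all $k$-tuples in $I\times J$ is the $k$th power of the sum of its entries, and so is at most $(C\phi pq)^k$. Consequently,
\begin{align}\label{eq:moment}
\E\sup_{M\in\cA}\prod_{l=1}^kW_M(e_l)\le\frac1{(mN)^k}\binom mp\binom Nq e^{Ck}(C\phi pq)^k\le(C\phi)^k,
\end{align}
where we used $\binom mp\le(em/p)^k$ and $\binom Nq\le(eN/q)^k$.

For numbers $w_1,\dots,w_B\in[0,1]$ with sum $x$, summing over one index at a time shows that
\[
\sum_{l_1,\dots,l_k\text{ distinct}}w_{l_1}\cdots w_{l_k}\ge[x-k]_+^k .
\]
There are at most $B^k$ such tuples of indices, and \eqref{eq:moment} applies to each. Hence $\E[X-k]_+^k\le(C\phi B)^k$. Jensen's inequality gives $\E X\le k+C\phi B\le C\phi B$, which proves \eqref{eq:goal} in this case.

\paragraph{Step 4: the case $B>N/\eps$.}
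Let $k$ be the power of two in $[N,2N)$. Then $\tau_k\le\eps$, so $\|M-M_k\|\le C\eps$. Since $N/B<\eps$, we also have $\gamma_k\le C\sqrt{\eps N/B}$. By \eqref{eq:chain}, it suffices to bound $Z(M-M_k)$.

For $t\in[0,1]$, the layer $M^{(t)}=\one\{M>t\}$ is a monotone zero--one matrix, and
\begin{align}\label{eq:layers}
M-M_k=\int_0^1(M^{(t)}-M_k^{(t)})\,dt,\qquad\|M-M_k\|=\int_0^1\|M^{(t)}-M_k^{(t)}\|\,dt .
\end{align}
The representatives have at most $e^{Ck}(mN+1)\le e^{CN}$ distinct layers in total. Let $\mathcal G_r$ consist of the differences $A-A^\circ$ with $\|A-A^\circ\|\le r$, where $A^\circ$ is one of these layers and $A$ is a monotone zero--one matrix. Its members have mean square at most $r$. By the zero--one case of Lemma~\ref{lem:bracket}(ii) with $s=u^2$,
\[
\log N_{[\,]}(u)\le CN\log(2r/u^2),\qquad0<u\le\sqrt r .
\]
Thus (F3) applies with $\rho=\sqrt{2r}$ and $\mathcal J\le C\sqrt{rN}$. For $r\ge\eps>N/B$ it gives $\E\sup_{\mathcal G_r}|Z|\le C\sqrt{rN/B}$. Therefore
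\[
\Gamma=\sum_{j\ge0}\frac1{2^j\eps}\sup_{\mathcal G_{2^j\eps}}|Z|\qquad\text{satisfies}\qquad\E\Gamma\le C\sqrt{\frac N{\eps B}} .
\]
Every difference as above obeys $|Z(A-A^\circ)|\le\Gamma(\eps+2\|A-A^\circ\|)$. Integrating by means of \eqref{eq:layers} gives $|Z(M-M_k)|\le C\eps\Gamma$ for all $M\in\cA$. Taking expectations proves \eqref{eq:goal}.

\paragraph{Step 5: conclusion.}
Given the data, $S_B$ has the distribution of $\sup_{M\in\cA}|Z(M)|$. By \eqref{eq:goal}, its conditional mean is at most $C\Phi(\hat\eps)$, where $\hat\eps=R_++R_-+\nmin^{-1/2}$. Changing one draw changes $S_B$ by at most $1/B$, so (b) follows from the bounded differences inequality.

For (a), let $\E_+$ denote expectation over the positive sample only. Jensen's inequality gives $\E\sup_f|\E_+U_n(f)-U(f)|\le\Delta_n$, and hence $\E\sup_f|U_n(f)-\E_+U_n(f)|\le2\Delta_n$. Given the negative sample, the processes $a_i(f)$ are independent, with common mean $\E_+U_n(f)\in[0,1]$ and average $U_n(f)$. By (F4),
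\[
\E R_+\le4\Delta_n+\E\Bigl|\frac1{n_+}\sum_{i\in I_+}\sigma_i\Bigr|\le4\Delta_n+n_+^{-1/2},
\]
and likewise for $R_-$. With $\eps$ as in (a), we obtain $\E\hat\eps\le11\eps$. Since $\Phi$ is increasing and concave with $\Phi(0)=0$, it follows that $\E S_B\le C\Phi(11\eps)\le11C\Phi(\eps)$. \qed

\subsection*{A.3 Proof of Theorem~\ref{thm:lower}}
By exchanging the classes and the signs of the scores, we may assume $m=n_+\le N=n_-$. Let $P_+$ and $P_-$ be uniform on $[0,1]$ and $[2,3]$. For $A\subseteq[0,1]$ and $A'\subseteq[2,3]$, let $f_{A,A'}$ equal $0$ on $A\cup A'$, $1$ on $[0,1]\setminus A$, and $-1$ on $[2,3]\setminus A'$. Under both the zero--one and the hinge loss,
\begin{align}\label{eq:rect}
H_{f_{A,A'}}(x,x')=\one\{x\in A,\ x'\in A'\}.
\end{align}
Put $t_1=(\eps N/B)^{1/2}$ and $t_2=(\eps mN/B^2)^{1/3}$, so that $\Phi(\eps)\le\sqrt2\,t_1+t_2$. We give one construction for each term.

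\paragraph{The first term.}
Let $\theta=\frac12\min\{1,\max(\eps,t_1)\}$, $\mu=\theta B$ and $k=\lceil\mu\rceil$. Since $\eps N\ge\eps m\ge1$, we have $\mu\ge1/2$, $\theta m\ge1/2$ and $k\le2\mu$. Fix $A=[0,\theta]$, and let $\cF$ consist of the $f_{A,A'}$ for which $A'$ has at most $k$ points. Then $U\equiv0$ and
\[
\Delta_n=\E\sup_fU_n(f)\le\min(\theta,2\theta^2B/N)\le\tfrac12\min(\eps,B/N).
\]
Let $Q=\E\sup_fB^{-1}\sum_l\sigma_lH_f(e_l)$, where $H_f(e_l)$ is the loss on the $l$th sampled pair. Applying (F4) conditionally on the data gives
\begin{align}\label{eq:Q}
Q\le2\,\E S_B+\Delta_n/\sqrt B\le2\,\E S_B+N^{-1/2}\min(1,t_1).
\end{align}

Let $Y_j$ count the draws whose positive member lies in $A$ and whose negative index is $j$, and let $Y=\sum_jY_j$. Then
\[
\E Y=\mu,\qquad\E Y^2\le\mu+B^2(\theta^2+\theta/m)\le5\mu^2,\qquad\E\sum_jY_j^2\le\mu+3\mu^2/N .
\]
By the Paley--Zygmund and Markov inequalities, with probability at least $1/40$,
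\[
\mu/2\le Y\le80\mu\qquad\text{and}\qquad\sum_jY_j^2\le80(\mu+3\mu^2/N).
\]
On this event, H\"older's inequality gives
\[
\sum_j\sqrt{Y_j}\ge Y^{3/2}\Bigl(\sum_jY_j^2\Bigr)^{-1/2}\ge c\min(\mu,\sqrt{\mu N}).
\]
At most $Y\le80k$ terms on the left are nonzero, so the $\min(k,N)$ largest terms carry at least $1/80$ of the sum. Among these indices, put $\bx_j$ in $A'$ if the signs of its $Y_j$ draws have a positive sum. By Khintchine's inequality, the positive part of that sum has mean at least $c\sqrt{Y_j}$. Hence
\[
Q\ge c\min(\theta,\sqrt{\theta N/B})\ge c\min(1,t_1).
\]
For $N\ge n_0/2$ with $n_0$ large enough, \eqref{eq:Q} gives $\E S_B\ge c\min(1,t_1)$.

\paragraph{The second term.}
Let $t=\min(1,t_2)$. The first construction suffices unless $t>40\min(1,t_1)$, which we now assume. Then $t_1<1$ and $t_2>t_1$. The latter means $B<m^2/(\eps N)\le N/\eps$, so $t_1>\eps$. Thus $t>40\eps$ and $t^2B\ge t_1^2B\ge1$. Put
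\[
K=\lceil2/t\rceil,\qquad\mu=B/K^2,\qquad r=\lceil\mu\rceil .
\]
Then $K\le3/t\le3/(40\eps)\le m$ and $\mu\ge1/9$.

Divide each of $[0,1]$ and $[2,3]$ into $K$ equal strata, numbered $s=1,\dots,K$. Let $f_0$ equal $3s+2$ on the $s$th positive stratum and $3s$ on the $s$th negative stratum. Let $\cF$ consist of all functions obtained from $f_0$ as follows. For each $s$, choose sets $A_s$ and $A'_s$ of at most $r$ points in the $s$th positive and negative strata, and change the score there to $3s+1$. Then $H_f-H_{f_0}$ is the indicator of $\bigcup_sA_s\times A'_s$. Hence $U(f)=U(f_0)$, and
\[
0\le U_n(f)-U_n(f_0)\le\frac{Kr^2}{mN}\le\frac{2B^2/K^3+2K}{mN}\le\frac\eps4+\frac\eps4,
\]
where we used $K\ge2/t_2$, $K\le3/(40\eps)$ and $\eps^2m\ge1$. The statistic $U_n(f_0)$ is an average of means over $m$ disjoint pairs, so its standard deviation is at most $1/(2\sqrt m)\le\eps/2$. Therefore $\Delta_n\le\eps$.

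Let $Y_s$ count the draws with both members in stratum $s$. Then $\E Y_s=\mu$ and
\[
\E Y_s^2\le\mu+\mu^2(1+K/m)(1+K/N)\le13\mu^2 .
\]
The inequality $\min(y,1)\ge2y/13-y^2/169$ for $y\ge0$ gives $\E\min(Y_s,r)\ge\mu/13$. Take $A_s$ and $A'_s$ to be the endpoints of $\min(Y_s,r)$ of these draws. This shows that
\[
\E\sup_f\{\tilde U_B(f)-\tilde U_B(f_0)\}\ge\frac{K\mu}{13B}=\frac1{13K}\ge\frac t{39}.
\]
Consequently $2\,\E S_B\ge t/39-\eps/2\ge t/80$. \qed

\subsection*{A.4 Proof of Proposition~\ref{prop:design}}
Keep $m\le N$, $P_+$ and $P_-$ from Appendix~A.3. Let $K=\lceil\{B/(\eps^2N)\}^{1/3}\rceil$ and $L=2\lceil B/K\rceil$. Divide $[0,1]$ into $K$ equal intervals $A_s$, and $[2,3]$ into $L$ equal cells. Let $\cF$ consist of the $f_{A_s,A'}$ with $A'$ a union of cells. Write $\hat P_\pm$ for the empirical distributions. By \eqref{eq:rect} and the Cauchy--Schwarz inequality,
\[
\Delta_n\le\E\max_s|\hat P_+(A_s)-1/K|+\frac1K\E\max_{A'}|\hat P_-(A')-P_-(A')|\le\frac1{\sqrt m}+\frac1{2K}\sqrt{\frac LN}\le2\eps .
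\]
The last step uses $L/(K^2N)\le2B/(K^3N)+2/N\le4\eps^2$.

Given any $B$ pairs, some $A_s$ contains the positive member of at most $B/K$ of them. Let $A'$ be a union of $L/2$ cells that avoid the negative members of those pairs. Then $f=f_{A_s,A'}$ and $g=f_{A_s,\emptyset}$ have zero loss on all $B$ pairs, while $U(f)-U(g)=1/(2K)$. Since $N\ge n/2$, the claim follows. \qed

\subsection*{A.5 Proof of Proposition~\ref{prop:svm}}
Let $m=n/2$, $L=\lfloor m/(3\log m)\rfloor$ and $\theta=L/(100B)$. Let $\be_0,\dots,\be_L$ be the standard basis of $\mathbb{R}^{L+1}$. A positive observation equals $\mathbf 0$ (\emph{hard}) with probability $\theta$, and $2\be_0$ (\emph{easy}) otherwise. A negative observation equals $\be_0+\be_k$, where its type $k$ is uniform on $\{1,\dots,L\}$. A pair is called hard or easy according to its positive member.

Since $\theta m\to\infty$ and $Le^{-m/L}\to0$, every support point occurs in the sample with probability tending to one. The vector $-\sum_{k\ge1}\be_k$ has zero loss and objective value $\lambda L/2$. A pair that is not correctly ranked contributes at least $1/m^2$ to the full objective. For $\lambda<2/(Lm^2)$, the full solution therefore ranks all pairs correctly and has AUC one.

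Let $G$ be the number of hard pairs in $\cD_B$. Call a type \emph{free} if it occurs in $\cD_B$ but in no hard pair, and let $F$ be the number of free types. We have $\E G=L/100$ and $\mathrm{Var}(G)\le\theta B+\theta B^2/m=o(L^2)$. By Chebyshev's inequality, a given type has at least $m/(2L)$ sample members with probability $1-o(1)$. In that case it is absent from $\cD_B$ with probability at most $e^{-B/(2L)}=o(1)$. Hence, with probability tending to one, $G\le L/50$ and $F\ge L/2+2\ge6G$. We work on this event.

Fix $\lambda>0$, and write the solution of \eqref{eq:svm} as $\bbeta=t\be_0-\sum_kw_k\be_k$. An easy pair of type $k$ has margin $w_k+t$, and a hard pair has margin $w_k-t$. The optimality conditions provide $\alpha_l\in[0,1/(\lambda B)]$ such that
\[
w_k=\sum_{l\text{ of type }k}\alpha_l,\qquad t=\sum_{l\text{ easy}}\alpha_l-\sum_{l\text{ hard}}\alpha_l .
\]
Here $\alpha_l=1/(\lambda B)$ if the margin of pair $l$ is below one, and $\alpha_l=0$ if it is above one.

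If $t>1/2$, every free type has $w_k\le\max(0,1-t)<t$. If $t\le1/2$, put $\kappa=\min\{1/(\lambda B),1/2\}$. A free type either has margin below one or has $w_k\ge1-t$, so $w_k\ge\kappa$ in both cases. A hard pair with $\alpha_l>0$ has $\alpha_l\le w_k\le1+t\le3/2$, so $\alpha_l\le3\kappa$. Let $w$ be the sum of $w_k$ over the free types. Then $w\ge\kappa F\ge6\kappa G$, and so $t\ge w-3\kappa G\ge w/2>0$. At most two free types can therefore have $w_k\ge t$.

In either case, at least $F-2\ge L/2$ types have $w_k<t$, and thus score strictly above the hard positives. It follows that $1-\mathrm{AUC}\ge\theta/2\ge cn/(B\log n)$. \qed

\subsection*{A.6 Proof of Proposition~\ref{prop:mono}}
Let $m=n/2$. For $m$ uniform points in the unit square, the expected maximal deviation of the empirical measure over all coordinatewise lower sets is $O\{m^{-1/2}(\log m)^{3/4}\}$ \citep{ls,rt}. Each section of $H_f$ is the indicator of a lower set or of its complement. Replacing the two empirical distributions by the population distribution one at a time gives the bound on $\Delta_n$. Also, $U(f)=1/2$ for every $f\in\cF$, because the level sets of $f$ are null.

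Divide the square into cells of side $\tau=1/\lceil C_0B^{1/3}\rceil$, where $C_0\ge2$ is a constant to be chosen. Let $s(\bx)=x_1+x_2$, and let $d(\bx)$ be the distance from $\bx$ to the boundary of its cell. For any assignment of signs to the cells, the function $s(\bx)\pm d(\bx)/2$ belongs to $\cF$.

Call a pair \emph{close} if $|s(\bx)-s(\bx')|\le\tau/2$. Since $d\le\tau/2$, the loss on any other pair does not depend on the signs. Call a pair \emph{good} if its points lie in different cells, $d\ge\tau/4$ at both points, and $|s(\bx)-s(\bx')|<\tau/4$. The loss on a good pair can be made either zero or one by choosing the signs of its two cells. A draw is good with probability at least $c\tau$. Indeed, it suffices that its points lie within $\tau/20$ of the centers of two different cells on the same antidiagonal.

Call a good draw \emph{isolated} if no other close draw has a point in either of its cells. Condition on one draw and its two points. Another draw is close and meets one of these cells with probability at most $C(\tau^3+\tau/m)+1/m^2$, where the three terms correspond to sharing zero, one or two indices. For $B\le n^{3/2}$,
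\[
B\tau^3\le C_0^{-3},\qquad B\tau/m\le2/C_0,\qquad B/m^2\le4n^{-1/2}.
\]
For $C_0$ and $n$ large enough, a union bound shows that a good draw is isolated with probability at least $1/2$. The number $T$ of isolated draws thus satisfies $\E T\ge c\tau B$.

Fix the signs outside the cells of the isolated draws. Choose the remaining signs once so that all isolated draws have loss one, and once so that they all have loss zero. The losses of the other draws are the same under both choices, so the two values of $\tilde U_B$ differ by $T/B$. One of them is at distance at least $T/(2B)$ from $1/2$. Taking expectations gives the lower bound $c\tau\ge cB^{-1/3}$. \qed

\end{document}
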